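# The Price of Descent in Block-Coordinate Frank-Wolfe Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the randomized block-coordinate Frank-Wolfe algorithm can need more oracle calls than the batch algorithm it was designed to replace. The answer depends on the step-size. Up to logarithmic factors, the worst-case slowdown on a product of $n$ blocks is $1$ for the predefined step-sizes, $n$ for exact line-search, and $\sqrt n$ for the best rule that never increases the objective. The first statement improves the known rate of the unmodified algorithm by a factor of up to $n/\log n$. The $\sqrt n$ lower bound holds even for rules that know the objective and all future random choices. It is attained by clipping the line-search at the predefined step-size.

## 1. Introduction

The block-coordinate Frank-Wolfe algorithm (BCFW) of Lacoste-Julien, Jaggi, Schmidt and Pletscher (2013) minimizes a smooth convex function over a product of $n$ sets, calling the linear minimization oracle of one random block per iteration. After $k$ calls, its error is bounded by about $nC_f^\otimes/k$, where $C_f^\otimes$ is the sum of the curvature constants of the blocks. With as many calls, the batch algorithm guarantees about $nC_f/k$, where $C_f$ is the ordinary curvature constant. For structural SVMs, $C_f^\otimes$ can be as small as $C_f/n$, which accounts for the success of the method.

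However, the comparison can also go the other way. For an objective as simple as a softmax, $C_f^\otimes$ is of order $nC_f$, and the guarantee for BCFW is $n$ times *worse* than the batch guarantee. Is this a weakness of the analysis, or can the algorithm really be that slow?

We show that both are true, for different step-sizes. The original analysis gives the same rate for predefined step-sizes and for line-search, because line-search does at least as well in any single iteration. Over many iterations the two behave very differently:

- With the *predefined* step-sizes, BCFW also satisfies the batch guarantee, up to a factor $\log n$. Up to $\log^2 n$, it satisfies the guarantee of every mini-batch size at once.
- With *exact line-search*, the original bound is tight up to a logarithm, and the slowdown can be of order $n/\log n$.
- *Every* rule that never increases the objective can be slower by a factor $\sqrt n$, up to logarithms. A clipped line-search loses no more than this, and it keeps the original guarantee.

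More precisely, when $C_f^\otimes\ge C_f$, these three cases are governed by the constants $C_f$, $C_f^\otimes$ and $(C_fC_f^\otimes)^{1/2}$ respectively (see Table 1 at the end).

## 2. Frank-Wolfe on Product Domains

We first recall the setting. Let $\mathcal M=\mathcal M^{(1)}\times\dots\times\mathcal M^{(n)}$ be a product of $n\ge2$ compact convex sets, and let $f$ be convex and continuously differentiable on $\mathcal M$. We write $x_{(i)}$ for the $i$-th block of $x$, and $x_{[S]}$ for $x$ with the blocks outside $S\subseteq[n]$ set to zero. The error is $h(x):=f(x)-\min_{\mathcal M}f$, and $h_0:=h(x^{(0)})$. It is bounded by the duality gap
$$g(x):=\sum_{i=1}^n g^{(i)}(x),\qquad g^{(i)}(x):=\max_{s\in\mathcal M^{(i)}}\langle x_{(i)}-s,\nabla_{(i)}f(x)\rangle .$$
The symbols $O$ and $\Omega$ hide only absolute constants.

> **Algorithm 1. Block-Coordinate Frank-Wolfe**
>
> Start from $x^{(0)}\in\mathcal M$. For $k=0,1,\dots$:
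> 1. Draw $i\in[n]$ uniformly, independently of the past.
> 2. Call the oracle to get $s\in\arg\min_{s'\in\mathcal M^{(i)}}\langle s',\nabla_{(i)}f(x^{(k)})\rangle$.
> 3. Choose $\gamma\in[0,1]$ and replace block $i$ by $(1-\gamma)x^{(k)}_{(i)}+\gamma s$.

**Step-Sizes.** The *predefined* step-size is $\gamma_k:=\frac{2n}{k+2n}$. *Exact line-search* minimizes $f(x^{(k+1)})$ over $\gamma\in[0,1]$, and *clipped line-search* minimizes it over $\gamma\in[0,\gamma_k]$. A *descent rule* is any way of choosing the step-sizes such that $f(x^{(k+1)})\le f(x^{(k)})$ for all $k$.

**Curvature.** Let $D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge0$. The curvature of a set of blocks is
$$C_f^{(S)}:=\sup_{x,s\in\mathcal M,\ \gamma\in(0,1]}\ \frac2{\gamma^2}\,D_f\big(x+\gamma(s-x)_{[S]},\,x\big).\tag{1}$$
It is affine invariant and nondecreasing in $S$. The batch constant is $C_f:=C_f^{([n])}$, which we assume finite. The product constant is $C_f^\otimes:=\sum_iC_f^{(i)}\le nC_f$. Following Wang et al. (2016), we write $C_f^b$ for the average of $C_f^{(S)}$ over the sets of size $b$. It is nondecreasing in $b$.

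**Known Rates.** With predefined step-sizes or exact line-search, Lacoste-Julien et al. (2013, Theorem 2) proved
$$\mathbb E\,h(x^{(k)})\le\frac{2n}{k+2n}\big(C_f^\otimes+h_0\big).\tag{2}$$
After $t\ge1$ iterations, and thus $k=nt$ oracle calls, the batch algorithm has error at most $\frac{2C_f}{t+2}=\frac{2n}{k+2n}C_f$, with or without line-search (Jaggi, 2013). For convex quadratics we always have $C_f^\otimes\le C_f$, whereas a softmax can have $C_f^\otimes\ge nC_f/16$ (Appendix A).

## 3. A Faster Rate for the Predefined Step-Sizes

The proof of (2) charges each iteration the full curvature of its block. Our main observation is that a sequence of randomly chosen blocks cannot keep incurring this cost. In expectation, the linearization errors of $T$ consecutive steps add up to little more than the bound for one joint step on the same blocks.

Let $N_T$ be the largest number of times that one block occurs among $T$ uniform draws, and let $\nu_T:=(\mathbb E N_T^2)^{1/2}$. We define the *amortized curvature*
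$$\bar C_f:=\min_{T\ge1}\ \frac nT\,\nu_T^2\,C_f^{\min\{T,n\}}.\tag{3}$$
By Lemma A.1,
$$\bar C_f\le\min\Big\{C_f^\otimes,\ \ 9\log(en)\,C_f,\ \ (2+\log n)^2\min_{b\in[n]}\tfrac nbC_f^b\Big\}.\tag{4}$$

**Convergence Results.** The following theorem replaces $C_f^\otimes$ by $\bar C_f$ without any change to the algorithm (proof in Appendix B).

**Theorem 1.** *With the predefined step-sizes, Algorithm 1 satisfies, for each $k\ge0$,*
$$\mathbb E\,h(x^{(k)})=O\Big(\frac n{k+2n}\,(\bar C_f+h_0)\Big).$$
*Furthermore, for each $K\ge0$ there is a $\hat k\le K$ with $\mathbb E\,g(x^{(\hat k)})=O\big(\frac n{K+1}(\bar C_f+h_0)\big)$.*

One initial batch step ensures $h_0\le C_f/2$. After it, BCFW is within $O(\log n)$ of the batch guarantee on every problem.

**The Role of Randomness.** The theorem fails for the cyclic order (proof in Appendix C.3).

**Theorem 2.** *For each $K\ge n^2$, there is a problem with $C_f\le1$ and $h_0\le1$ on which Algorithm 1, with the predefined step-sizes and the blocks taken cyclically, has $h(x^{(k)})=\Omega\big(\frac{n^2}{K\log n}\big)$ for all $k\le K$.*

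## 4. Exact Line-Search

For an integer $2\le m\le n$, let $\mathcal P(n,m)$ be the class of problems with $n$ blocks and
$$C_f\le1,\qquad C_f^\otimes\le m,\qquad h_0\le1 .$$
For $m=n$, the second condition follows from the first. After $K$ oracle calls, the batch algorithm has error $O(n/K)$ on this class, and Theorem 1 gives $O(n\log n/K)$. For exact line-search, the bound $O(nm/K)$ from (2) is essentially the truth (proof in Appendix C.2).

**Theorem 3.** *For each $2\le m\le n$ and $K\ge6mn$, there is a problem in $\mathcal P(n,m)$ on a product of simplices such that, with probability at least $1/2$, Algorithm 1 with exact line-search has*
$$h(x^{(k)})=\Omega\Big(\frac nK\cdot\frac m{\log m}\Big)\qquad\text{for all }k\le K.$$

In this example the objective falls steeply at the start of each search segment and is then almost flat. The line-search travels to the far end and gains very little. No tie-breaking is involved.

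## 5. General Descent Rules

**Clipping the Line-Search.** Since the steps in Theorem 3 are too long, it is natural to limit them by $\gamma_k$. This gives a descent rule with no parameter to tune, and it replaces $C_f^\otimes$ by a geometric mean (proof in Appendix B).

**Theorem 4.** *With clipped line-search, both bounds of Theorem 1 hold with $\bar C_f$ replaced by $(\bar C_f\,C_f^\otimes)^{1/2}$.*

By (4), this constant never exceeds $C_f^\otimes$. On $\mathcal P(n,m)$, the resulting error is $O\big(\frac nK\sqrt{m\log n}\big)$.

**No Descent Rule Does Better.** One might hope that backtracking, or a rule that looks ahead, could recover Theorem 1. Our main lower bound excludes all such rules with a single problem (proof in Appendix D).

**Theorem 5.** *For each $2\le m\le n$ and $K\ge6mn$, there is a problem in $\mathcal P(n,m)$ on a product of simplices for which the following holds with probability at least $1/2$ over the first $K$ blocks drawn. For every exact oracle that returns corners, and every sequence of step-sizes along which $f$ never increases,*
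$$h(x)=\Omega\Big(\frac nK\cdot\frac{\sqrt m}{\log^7K}\Big)\qquad\text{for all }x\in\operatorname{conv}\{x^{(0)},\dots,x^{(K)}\}.$$

The step-sizes may depend on $f$ and on the future blocks, and averaging the iterates does not help. Since $g\ge h$, all our lower bounds also apply to the duality gap. The batch algorithm with line-search is itself a descent method, so the loss comes from requiring descent after each *block* update.

## 6. Related Work

**Table 1.** The constant multiplying $n/k$ in the error after $k$ oracle calls, ignoring $h_0$. Tightness is up to logarithmic factors, on the classes $\mathcal P(n,m)$.

| Algorithm | Step-size | Constant | Source |
|---|---|---|---|
| batch | predefined or line-search | $C_f$ | Jaggi (2013) |
| mini-batches of size $b$ | predefined or line-search | $\frac nbC_f^b$ | Wang et al. (2016); Zhang et al. (2017) |
| BCFW | predefined or line-search | $C_f^\otimes$ | Lacoste-Julien et al. (2013) |
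| BCFW | predefined | $\bar C_f$, tight | Theorem 1, Appendix C.1 |
| BCFW | best descent rule | $(\bar C_fC_f^\otimes)^{1/2}$, tight | Theorems 4 and 5 |
| BCFW | exact line-search | $C_f^\otimes$, tight | (2) and Theorem 3 |

The closest work is that of Wang et al. (2016), who introduced $C_f^b$ to analyze an algorithm that updates $b$ blocks jointly. They also used maximum-load estimates, in order to control delays. Theorem 1 shows that the single-block algorithm already obtains the best of their constants, up to logarithms. Osokin et al. (2016) improve (2) through non-uniform sampling, still in terms of the block constants $C_f^{(i)}$.

Beck et al. (2015) and Braun et al. (2024) analyze deterministic orders using Euclidean Lipschitz constants and diameters. If $\nabla f$ is $L$-Lipschitz in the Euclidean norm, then $L\operatorname{diam}(\mathcal M)^2\ge C_f^\otimes$, so bounds in this quantity do not detect the effects studied here. Sun and Ye (2021) separated the cyclic and random orders for coordinate descent on quadratics.

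For the batch algorithm, predefined step-sizes can beat line-search under additional assumptions on the objective and the domain (Bach, 2021; Wirth et al., 2023), although both have the same worst-case rate. For gradient descent, steps that may increase the objective can improve the guarantee (Grimmer, 2024). We are not aware of an earlier lower bound for BCFW that separates all descent rules from the predefined one.

Our constructions use known tools. Lemma C.1 is an $\ell_p$ version of smooth convex interpolation (Taylor et al., 2017; Azagra et al., 2018). Using $\ell_p$ with logarithmic $p$ to build hard smooth functions follows Guzmán and Nemirovski (2015). Nested smoothed maxima appear in Hoda et al. (2010) and Mensch and Blondel (2018).

## 7. Discussion

For BCFW, making the most progress in every iteration can cost a polynomial factor over the whole run, and so can merely insisting on descent. Our examples are not quadratic, so they are consistent with the advantage of line-search observed for structural SVMs. For other objectives, clipped line-search is a simple way to keep descent with an essentially optimal guarantee.

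The examples depend on the horizon $K$, and we have not determined the logarithmic factors. We do not know whether the factor $\log n$ in the comparison of Theorem 1 with the batch rate is needed. Also, Theorem 3 concerns the iterates themselves. For averaged iterates under exact line-search, our results only place the slowdown between $\sqrt n$ and $n$.

## References

Azagra, D., Le Gruyer, E., and Mudarra, C. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018. arXiv:1706.02235.

Bach, F. On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.*, 2021.

Beck, A., Pauwels, E., and Sabach, S. The cyclic block conditional gradient method for convex optimization problems. *SIAM J. Optim.*, 2015. arXiv:1502.03716.

Braun, G., Halbey, J., Pokutta, S., and Woodstock, Z. Flexible block-iterative analysis for the Frank-Wolfe algorithm. arXiv:2409.06931, 2024.

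Grimmer, B. Provably faster gradient descent via long steps. *SIAM J. Optim.*, 2024.

Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

Hoda, S., Gilpin, A., Peña, J., and Sandholm, T. Smoothing techniques for computing Nash equilibria of sequential games. *Math. Oper. Res.*, 2010.

Jaggi, M. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

Kakade, S., Shalev-Shwartz, S., and Tewari, A. Regularization techniques for learning with matrices. *JMLR*, 2012.

Lacoste-Julien, S., Jaggi, M., Schmidt, M., and Pletscher, P. Block-coordinate Frank-Wolfe optimization for structural SVMs. *ICML*, 2013. arXiv:1207.4747.

Mensch, A. and Blondel, M. Differentiable dynamic programming for structured prediction and attention. *ICML*, 2018.

Osokin, A., Alayrac, J.-B., Lukasewitz, I., Dokania, P. K., and Lacoste-Julien, S. Minding the gaps for block Frank-Wolfe optimization of structured SVMs. *ICML*, 2016. arXiv:1605.09346.

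Sun, R. and Ye, Y. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 2021.

Taylor, A., Hendrickx, J., and Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

Wang, Y.-X., Sadhanala, V., Dai, W., Neiswanger, W., Sra, S., and Xing, E. P. Parallel and distributed block-coordinate Frank-Wolfe algorithms. *ICML*, 2016. arXiv:1409.6086.

Wirth, E., Kerdreux, T., and Pokutta, S. Acceleration of Frank-Wolfe algorithms with open-loop step-sizes. *AISTATS*, 2023. arXiv:2205.12838.

Zhang, L., Wang, G., Romero, D., and Giannakis, G. B. Randomized block Frank-Wolfe for convergent large-scale learning. *IEEE Trans. Signal Process.*, 2017. arXiv:1612.08461.

---

# Supplementary Material

**Outline.** Appendix A compares the curvature constants. Appendix B proves the convergence Theorems 1 and 4. Appendix C proves Theorems 2 and 3 by interpolation. Appendix D constructs the problem of Theorem 5.

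## A. The Curvature Constants $C_f$, $C_f^\otimes$ and $\bar C_f$

**Lemma A.1.** *We have $\max\{1,T/n\}\le\nu_T\le\log n+2T/n$. The minimum in (3) is attained, and (4) holds.*

*Proof.* The lower bound holds for $N_T$ itself. It implies that the expression in (3) tends to infinity with $T$, unless $C_f=0$. Summing the binomial moment generating functions of the $n$ blocks gives $\mathbb E\,e^{N_T}\le n\,e^{(e-1)T/n}$. Since $\log^2$ is concave on $[e,\infty)$, Jensen's inequality gives the upper bound.

For (4), first take $T=1$, where $\nu_1=1$ and $nC_f^1=C_f^\otimes$. Next take $T=\lceil n\log n\rceil$, where $\nu_T\le3T/n$. Finally take $T=b$. ∎

**Quadratics.** If $f$ has constant Hessian $A$, then $D_f(x+\gamma d,x)=\frac{\gamma^2}2d^TAd$. For each $i$, choose a difference $d_{[i]}$ of two points of $\mathcal M^{(i)}$ that attains $C_f^{(i)}$. For any signs, $d=\sum_i\pm d_{[i]}$ is a difference of two points of $\mathcal M$, so $d^TAd\le C_f$. Averaging over the signs gives $C_f^\otimes\le C_f$.

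**Softmax.** Let $f(x)=\mu\log\sum_ie^{x_i/\mu}$ on $[0,1]^n$, with $\mu\le1/(2\log n)$. The second derivative along $d\in[-1,1]^n$ is a variance of the entries of $d$ divided by $\mu$, so $C_f\le1/\mu$. At the point with $x_i=\mu\log(n-1)\le\frac12$ and all other entries zero, $\partial_i^2f=1/(4\mu)$. Moving $x_i$ towards $1$ gives $C_f^{(i)}\ge1/(16\mu)$. Hence $C_f^\otimes\ge nC_f/16$.

## B. Convergence Analysis

In this appendix the step-sizes are predefined or given by clipped line-search. In both cases step $t$ has size at most $\gamma_t$ and does not depend on later draws. We write
$$\tau_t:=t+2n,\quad D_t:=D_f(x^{(t+1)},x^{(t)}),\quad h_t:=\mathbb E\,h(x^{(t)}),\quad g_t:=\mathbb E\,g(x^{(t)}).$$

### B.1. Amortizing the Linearization Errors

Both theorems rest on the following lemma.

**Lemma B.1.** *Let $a\ge0$ and $T\ge1$, and put $\gamma:=\gamma_a$ and $b:=\min\{T,n\}$. Then*
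$$\sum_{t=a}^{a+T-1}\mathbb E D_t\le\min\Big\{\tfrac32\gamma^2\nu_T^2,\ \ \tfrac12+\tfrac{T\gamma}b\Big\}\,C_f^b .$$

*Proof.* Let $S$ be the set of blocks drawn in these $T$ steps, and let $N$ be their largest multiplicity. Put $\Gamma:=\min\{1,\gamma N\}$ and $\beta:=\min\{1,\gamma\nu_T\}$, so that $\mathbb E\,\Gamma^2\le\beta^2$.

For $a\le t\le a+T$, each block of $x^{(t)}$ is a convex combination that gives weight at least $(1-\gamma)^N\ge1-\Gamma$ to the same block of $x^{(a)}$. Thus $x^{(t)}=x^{(a)}+\Gamma(s-x^{(a)})_{[S]}$ for some $s\in\mathcal M$, and $D_f(x^{(t)},x^{(a)})\le\frac12\Gamma^2C_f^{(S)}$. Given $N$ and $|S|$, the set $S$ is uniform among the sets of its size, which is at most $b$. Therefore
$$\mathbb E\,D_f(x^{(t)},x^{(a)})\le\tfrac12\beta^2C_f^b.\tag{5}$$
By the definition of $D_f$,
$$\sum_{t=a}^{a+T-1}D_t=D_f(x^{(a+T)},x^{(a)})+\sum_{t=a}^{a+T-1}\big\langle\nabla f(x^{(a)})-\nabla f(x^{(t)}),\ x^{(t+1)}-x^{(t)}\big\rangle.\tag{6}$$

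Condition on the history before step $t$. Since every block would take a step of size at most $\gamma$, the mean of $x^{(t+1)}-x^{(t)}$ is $\frac\gamma n(\tilde s-x^{(t)})$ for some $\tilde s\in\mathcal M$. Let $U$ be an independent uniform set of $b$ blocks, and put $y:=x^{(t)}+\beta(\tilde s-x^{(t)})_{[U]}\in\mathcal M$. The mean of $x^{(t+1)}-x^{(t)}$ is then $\frac\gamma{\beta b}$ times the mean of $y-x^{(t)}$. Moreover,
$$\big\langle\nabla f(x^{(a)})-\nabla f(x^{(t)}),\ y-x^{(t)}\big\rangle=D_f(y,x^{(t)})+D_f(x^{(t)},x^{(a)})-D_f(y,x^{(a)}).$$
By (1), (5) and $D_f\ge0$, the right side has total expectation at most $\beta^2C_f^b$.

Each inner product in (6) thus has expectation at most $\gamma\beta C_f^b/b$. So (6) has expectation at most $(\beta^2/2+T\gamma\beta/b)\,C_f^b$. The first bound follows from $\beta\le\gamma\nu_T$ and $T/b\le\nu_T$, and the second from $\beta\le1$. ∎

**Lemma B.2.** *For each $k$, we have $\sum_{t<k}\tau_t^2\,\mathbb E D_t\le48\,n\tau_k\bar C_f$.*

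*Proof.* Let $T^*$ attain (3). Cut the iterations into consecutive windows, where a window starting at $a$ has length $T=\min\{T^*,\tau_a\}$. Within it, $\tau_t\le2\tau_a$. Recall that $\gamma_a=2n/\tau_a$.

If $T=T^*$, the first bound of Lemma B.1 shows that the window contributes at most $24n^2\nu_T^2C_f^b=24nT\bar C_f$.

Otherwise $2n\le T=\tau_a<T^*$, so $b=n$ and $\bar C_f\ge T^*C_f/n$. By the second bound, the window contributes at most $10\tau_a^2C_f\le10nT\bar C_f$.

The windows that start before $k$ have total length at most $k+\tau_k\le2\tau_k$. ∎

### B.2. Primal Convergence and Duality Gap

The next lemma is a weighted telescoping argument like that of Lacoste-Julien et al. (2013), with the errors controlled only in sum.

**Lemma B.3.** *Suppose that $h_{t+1}\le h_t-\frac2{\tau_t}g_t+e_t$ for all $t$, where $e_t\ge0$ and $\sum_{t<k}\tau_t^2e_t\le n\tau_kB$ for all $k$. Then*
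$$h_k\le\frac{8n}{3\tau_k}(B+2h_0),\qquad\min_{t\le K}g_t=O\Big(\frac n{K+1}(B+h_0)\Big).$$

*Proof.* Let $\omega_t:=(\tau_t-1)(\tau_t-2)$. We use $g_t\ge h_t$ and multiply by $\omega_{t+1}=\tau_t(\tau_t-1)$ to get $\omega_{t+1}h_{t+1}\le\omega_th_t+\tau_t^2e_t$. Summing gives the first claim, because $\omega_k\ge\frac38\tau_k^2$ and $\omega_0\le2n\tau_k$.

For the second claim, multiply the hypothesis by $\tau_t^2$ and sum by parts:
$$2\sum_{t=0}^K\tau_tg_t\le\tau_0^2h_0+2\sum_{t=1}^K\tau_th_t+n\tau_{K+1}B=O\big(n\tau_K(B+h_0)\big).$$
Finally, $\sum_{t=0}^K\tau_t\ge(K+1)\tau_K/2$. ∎

*Proof of Theorem 1.* A step of size $\gamma$ on block $i$ satisfies the identity
$$f(x^{(t+1)})=f(x^{(t)})-\gamma\,g^{(i)}(x^{(t)})+D_t.\tag{7}$$
Put $\gamma=\gamma_t$ and take expectations. By Lemma B.2, Lemma B.3 applies with $e_t=\mathbb ED_t$ and $B=48\bar C_f$. ∎

### B.3. The Clipped Line-Search Case

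The line-search can stop early only by incurring a linearization error.

**Lemma B.4.** *If clipped line-search takes the step $\gamma^*$ on block $i$ at iteration $t$, then*
$$(\gamma_t-\gamma^*)\,g^{(i)}(x^{(t)})\le\gamma_t\big(2C_f^{(i)}D_t\big)^{1/2}.$$

*Proof.* Write $G:=g^{(i)}(x^{(t)})$. We may assume that $G>0$ and $\gamma^*<\gamma_t$. Let $x(r)$ be the point reached with step-size $r$, and let $\psi(r):=D_f(x(r),x^{(t)})$. Then $\psi'\ge0$ and $\psi'(0)=0$, and the optimality of $\gamma^*$ gives $\psi'(\gamma^*)=G$.

For $r<\gamma^*$, the point $x(\gamma^*)$ is reached from $x(r)$ by a step of size $(\gamma^*-r)/(1-r)$ towards the same oracle answer. Put $\ell:=C_f^{(i)}/(1-\gamma^*)^2$ and $\chi(r):=\psi(r)-\ell r^2/2$. By (1),
$$\sigma(r):=\frac{\chi(\gamma^*)-\chi(r)}{\gamma^*-r}\le\chi'(r).$$
Hence $\sigma'(r)=(\sigma(r)-\chi'(r))/(\gamma^*-r)\le0$, and so $\chi'(r)\ge\sigma(r)\ge\chi'(\gamma^*)$. This says that
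$$\psi'(r)\ge G-\ell(\gamma^*-r).$$
At $r=0$ we get $G\le\ell\gamma^*$. Integrating over $[\gamma^*-G/\ell,\gamma^*]$ then gives $D_t=\psi(\gamma^*)\ge G^2/(2\ell)$. The claim follows because $\gamma_t-\gamma^*\le\gamma_t(1-\gamma^*)$. ∎

*Proof of Theorem 4.* The expected curvature of the drawn block is $C_f^\otimes/n$. By (7), Lemma B.4 and the Cauchy-Schwarz inequality, the recursion of Lemma B.3 holds with
$$e_t=\mathbb ED_t+\gamma_t\big(2C_f^\otimes/n\big)^{1/2}(\mathbb ED_t)^{1/2}.$$
Now use $\tau_t\gamma_t=2n$, Cauchy-Schwarz over $t$, and Lemma B.2:
$$\sum_{t<k}\tau_t^2e_t\le48n\tau_k\bar C_f+2n\big(2kC_f^\otimes/n\big)^{1/2}\big(48n\tau_k\bar C_f\big)^{1/2}.$$
Since $\bar C_f\le C_f^\otimes$, we can take $B=68(\bar C_fC_f^\otimes)^{1/2}$. ∎

## C. Lower Bounds by Interpolation

### C.1. Setup for the Lower Bounds

**Reduction to $m$ Blocks.** For Theorems 3 and 5, put $Q:=\lceil2K/n\rceil$, so that $m\le Q\le3K/n$. We construct a problem with $m$ blocks and add $n-m$ blocks that consist of a single point. Then $C_f^\otimes\le mC_f$.

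Call a run *balanced* if each of the $m$ nontrivial blocks is drawn at most $Q$ times. By the Chernoff bound, the first $K$ draws fail to be balanced with probability at most $me^{-K/(3n)}\le me^{-2m}<\frac12$. It therefore suffices to treat balanced runs on $m$ blocks. If $C_f\le C$ and $h_0\le C$, then dividing $f$ by $C$ gives a problem in $\mathcal P(n,m)$.

For example, let a single block be the simplex with $2(Q+1)$ corners, take $f=\frac14\|x\|_2^2$, and start at a corner. A balanced run has at most $Q+1$ nonzero coordinates, so its error is at least $\frac1{8(Q+1)}$. This standard argument (Jaggi, 2013) gives the bound $\Omega(n/K)$ for all step-sizes, which is the tightness of Theorem 1 recorded in Table 1.

**Interpolation.** We use two standard facts (see Kakade et al., 2012). For $q\in(1,2]$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$. The conjugate of a $\sigma$-strongly convex function is differentiable and $\sigma^{-1}$-smooth with respect to the dual norm.

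**Lemma C.1.** *Let $\mathcal M$ be a product of $m$ probability simplices. Suppose that finitely many triples $(x_u,\xi_u,f_u)$ satisfy*
$$B(v,u):=f_v-f_u-\langle\xi_u,x_v-x_u\rangle\ \ge\ \frac1{2L}\|\xi_u-\xi_v\|_1^2\quad\text{for all }u,v.\tag{8}$$
*Then there is a continuously differentiable convex $f$ with $f(x_u)=f_u$, $\nabla f(x_u)=\xi_u$ and $C_f\le4L\log_2(2m)$.*

*Proof.* Let $p:=2\log_2(2m)$ and $1/p+1/q=1$. Let $f$ be the conjugate of
$$F(\xi):=\max_u\Big\{\langle\xi,x_u\rangle-f_u+\frac1{2L}\|\xi-\xi_u\|_q^2\Big\}.$$
As $F$ is $\frac{q-1}L$-strongly convex, we have $D_f(y,x)\le\frac{(p-1)L}2\|y-x\|_p^2$. For $s,x\in\mathcal M$ we have $\|s-x\|_p^2\le(2m)^{2/p}=2$, which bounds $C_f$.

Clearly $F(\xi)\ge\langle\xi,x_u\rangle-f_u$. By (8) and $\|\cdot\|_q\le\|\cdot\|_1$, equality holds at $\xi=\xi_u$. So $f(x_u)=f_u$ and $\nabla f(x_u)=\xi_u$. ∎

### C.2. Exact Line-Search

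*Proof of Theorem 3.* The corners of each of the $m$ simplices are indexed by a symbol $\star$ and by the integer pairs $(t,c)$ with $0\le t\le mQ+1$ and $0\le c\le Q+1$. A pair records when the block last moved and how often it has moved.

**States.** A state is a tuple $u$ of pairs $u_i=(t_i,c_i)$ generated by the following rules, where $k(u):=\sum_ic_i$ and $u_i^+:=(k(u)+1,c_i+1)$. The initial state has all entries $(0,0)$ and no last block. If $i$ is not the last block of a state $u$ and $c_i<Q$, then replacing $u_i$ by $u_i^+$ gives a state with last block $i$.

In a non-initial state, the last block has time $k(u)$, and the largest time among the other blocks is $k(u)-1$. In particular, the tuple determines its last block.

Let $x_u$ be the corner of $\mathcal M$ indexed by $u$, and let $\kappa:=\frac1{8Q}$. Writing $e$ for unit vectors, we prescribe
$$f_u:=-\frac{k(u)}{4Q},\qquad(\xi_u)_{(i)}:=\begin{cases}-\kappa\,e_{u_i}&\text{if $i$ is the last block of $u$,}\\ e_{u_i}-\kappa\,e_{u_i^+}&\text{otherwise.}\end{cases}$$
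We add the corner $x_\star=(e_\star,\dots,e_\star)$, with $\xi_\star=0$ and $f_\star=-m/3$.

**Checking (8) with $L=100Q$.** Let the states $u$ and $v$ differ in $d\ge1$ blocks. Then $\|\xi_u-\xi_v\|_1\le2d+2+2m\kappa\le5d$, so it suffices to show that $B(v,u)\ge d^2/(8Q)$.

Suppose first that they differ in a block other than the last block of $u$. There are then at least $d/2$ such blocks, and each contributes at least $1$ to $\langle\xi_u,x_u-x_v\rangle$. The last block contributes at least $-\kappa$, and $|k(u)-k(v)|\le Qd$. So $B(v,u)\ge d/2-\kappa-d/4\ge d/8$, which suffices because $d\le m\le Q$.

Otherwise they differ only in the last block $j$ of $u$. If $k(v)\ge k(u)$, then $j$ is also the last block of $v$. Comparing the times of the other blocks gives $k(v)=k(u)$, and hence $v=u$, a contradiction. So $k(v)<k(u)$, and $B(v,u)\ge\frac1{4Q}-\kappa=\frac1{8Q}$.

Finally, $-m/4\le f_u\le0$. This gives $B(u,\star)\ge m/12$ and $B(\star,u)\ge-m/3+(m-1)-\kappa\ge m/12$. Since $\|\xi_u\|_1\le2m$, the right side of (8) is at most $m/50$ for these pairs.

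**The Run.** Take $f$ from Lemma C.1 and start at the initial state. If the last block is drawn at $x_u$, the unique oracle answer is its current corner, and nothing moves.

If another block $i$ is drawn, the unique answer is $e_{u_i^+}$. In a balanced run $c_i<Q$, so the segment ends at $x_v$ for a state $v$ with last block $i$. The derivative along the segment at its end is $\langle\xi_v,x_v-x_u\rangle=-\kappa<0$. Exact line-search therefore moves to $x_v$.

Since $\nabla f(x_\star)=0$, the minimum of $f$ is $-m/3$. Thus $h_0=m/3$, and every iterate has error at least $m/12$. We conclude by dividing by $C=400Q\log_2(2m)$. ∎

### C.3. The Cyclic Order

*Proof of Theorem 2.* Step $t$ updates block $(t\bmod n)+1$. Give that block a corner $e_t$, for each $-n\le t\le K$, and give every block a further corner $\star$. Let $x^{(0)}:=e_{-n}+\dots+e_{-1}$. Let $x^{(k)}$ be the iterate obtained if each step $t<k$ moves towards $e_t$ with size $\gamma_t$. We put $\gamma_{-1}:=1$.

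At $x^{(k)}$, for $0\le k\le K$, prescribe $f_k=0$ and $\xi_k=e_{k-1}-e_k$. At $x_\star$, prescribe $f_\star=-\gamma_K/2$ and $\xi_\star=0$. Writing $x_t$ for the coordinate of $e_t$, we have
$$B(l,k)=\gamma_{k-1}-x^{(l)}_{k-1}+x^{(l)}_k .$$
For $l<k$ this equals $\gamma_{k-1}$. For $l>k$ and $t\in\{k-1,k\}$, we have $x_t^{(l)}=\gamma_t\pi_t$, where $\pi_t:=\prod_{j\ge1:\,t+jn<l}(1-\gamma_{t+jn})$. The step-sizes decrease, so $\pi_k\ge\pi_{k-1}$, and
$$B(l,k)\ge\gamma_{k-1}(1-\pi_{k-1})+\gamma_k\pi_{k-1}\ge\gamma_K .$$
Also, $B(k,\star)$ and $B(\star,k)$ are at least $\gamma_K/2$. Since $\|\xi_k\|_1=2$, condition (8) holds with $L=8/\gamma_K$.

Take the function from Lemma C.1 and subtract half the sum of the $\star$-coordinates. The unique oracle answer at step $k$ is $e_k$, so the $x^{(k)}$ are the actual iterates. All of them have error $(n+\gamma_K)/2$. We conclude by dividing by $C=32\log_2(2n)/\gamma_K$, which is at least $n$ when $K\ge n^2$. ∎

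## D. The Lower Bound for All Descent Rules

We prove Theorem 5 for balanced runs on $m$ blocks, with $2\le m\le Q$ as in Appendix C.1.

The objective rewards moving mass away from the origin. The coordinates are grouped into *labels*, which the oracle is made to offer one after another. Each label has a penalty that limits how far a descent step can go. Adding up all these penalties would make $C_f$ too large. We therefore arrange the labels in a binary search tree, in which filling a node switches off the penalties in its left subtree.

### D.1. The Construction

**Parameters.** Let $H$ be the smallest even integer with $H\ge8$ and $2^H\ge mQ+2$. The labels $1,\dots,2^H-1$ are the nodes of a complete binary search tree. Its leaves are at level $1$ and its root is at level $H$. We write $v^-$ and $v^+$ for the left and right children of $v$. Put
$$\delta:=\frac1H,\qquad\varepsilon:=\frac1{32H^2},\qquad\rho_j:=25H^4(2+10\delta)^{j-1},$$
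and let $r_v:=\rho_j$ for a node $v$ at level $j$. Level $j$ has $2^{H-j}$ nodes, and $(1+5\delta)^H\le e^5$. Hence $\Sigma:=\sum_vr_v=O(H^5mQ)$, and
$$W:=\frac{3\sqrt{Q\Sigma}}\varepsilon\quad\text{satisfies}\quad100\,Q\le W=O\big(H^{9/2}Q\sqrt m\big).\tag{9}$$

**Domain.** Block $i$ has a coordinate $x_{i,v,c}$ for each label $v$ and each $c\in[J]$, where $J:=\lceil W^2\rceil$. We write $x_{i,v}$ for the vector of these $J$ coordinates. Let $\mathcal M^{(i)}:=\{x_{(i)}\ge0:\|x_{(i)}\|_1\le W\}$ and $x^{(0)}:=0$.

**Penalties.** For each label, let
$$z_v(x):=\Big(\sum_{i=1}^m\|x_{i,v}\|_2^H\Big)^{1/H},\qquad R_v:=\begin{cases}z_v^2/2&\text{if }z_v\le2\sqrt{r_v},\\ 2\sqrt{r_v}\,z_v-2r_v&\text{otherwise.}\end{cases}$$
We combine them with the smoothed maximum
$$\operatorname{smax}_\mu(\alpha,\beta):=\max_{\pi\in[0,1]}\big\{(1-\pi)\alpha+\pi\beta+\mu\pi(1-\pi)\big\}.$$
This function is convex and nondecreasing. Its gradient is $(1-\pi,\pi)$, where $\pi$ is $(\beta-\alpha+\mu)/(2\mu)$ clipped to $[0,1]$. With $\Phi:=0$ for the missing children of a leaf, define
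$$\Phi_v:=\delta R_v+\operatorname{smax}_{\delta r_v}\big(\Phi_{v^-},\ R_v+\Phi_{v^+}-\delta r_v\big),\qquad\Psi:=\Phi_{\rm root}.\tag{10}$$
Each $\Phi_v$ is convex and nonnegative, and it vanishes if its subtree carries no mass. Viewing $\Psi$ as a function of the $R_v$, we have $0\le\partial\Psi/\partial R_v\le1+\delta$. On $\mathcal M$, the derivative of $\Psi$ in any coordinate is nonnegative, and it is zero if that coordinate is zero.

**Steering the Oracle.** Let $\theta_v:=\sqrt{2r_v}$, and let $M_v(x)$ be the sum of all coordinates with label greater than $v$. As $H$ is even,
$$P(x):=\Lambda\|x\|_2^2-\sum_v\Big[(z_v^H-\theta_v^H)M_v+HW^{H-1}M_v^2\Big]$$
is a polynomial. With $q_v:=z_v^H-\theta_v^H+2HW^{H-1}M_v$, its derivatives are
$$\frac{\partial P}{\partial x_{i,w,c}}=-\sum_{v<w}q_v+x_{i,w,c}\Big(2\Lambda-H\|x_{i,w}\|_2^{H-2}M_w\Big).\tag{11}$$
Choose $\Lambda$ so large that $P$ is convex on $\mathcal M$ and the bracket in (11) is positive on $\mathcal M$. Then choose $\eta>0$ so small that $|\eta P|\le1$ and $\|\eta\nabla P\|_\infty\le\frac14$ on $\mathcal M$, and $C_{\eta P}\le1$. The objective is
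$$f(x):=-\sum_{i,v,c}x_{i,v,c}+\Psi(x)+\eta P(x).$$

### D.2. Curvature

**Lemma D.1.** *We have $C_f\le C:=3201H^2W^2$.*

*Proof.* Write $|d|:=\max_vz_v(d)$. Say that a function $\phi$ is $L$-smooth if $D_\phi(x+d,x)\le\frac L2|d|^2$ for all $x$ and $d$.

For $Z(t):=z_v(x+td)^H$, Hölder's inequality gives $Z''\le H(H-1)Z^{1-2/H}z_v(d)^2$. Where $Z>0$, it follows that
$$\big(\tfrac12Z^{2/H}\big)''\le\tfrac1HZ^{2/H-1}Z''\le Hz_v(d)^2 .$$
So $z_v^2/2$ is $H$-smooth. The function $R_v$ is its infimal convolution with $2\sqrt{r_v}\,z_v$, and is therefore $H$-smooth and $2\sqrt{r_v}$-Lipschitz with respect to $|\cdot|$.

Since $\rho_j\ge2\rho_{j-1}$ and $14/\sqrt2+4\le14$, induction shows that $\Phi_v$ and both arguments of the smoothed maximum in (10) are $14\sqrt{r_v}$-Lipschitz. The linearization error of $\operatorname{smax}_\mu$ is at most $(\Delta\beta-\Delta\alpha)^2/(4\mu)$, and its gradient is a probability vector. So if $\Phi_{v^-}$ and $\Phi_{v^+}$ are $L$-smooth, then $\Phi_v$ is smooth with constant
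$$\delta H+(H+L)+\frac{(28\sqrt{r_v})^2}{2\delta r_v}\le L+400H .$$
Hence $\Psi$ is $400H^2$-smooth. Finally, $|s-x|^2\le2m^{2/H}W^2\le8W^2$ for $s,x\in\mathcal M$. ∎

### D.3. The Oracle and the Active Penalty

We discard steps of size zero, since they change nothing. The *current label* is the label of the corner used in the latest step, or $1$ at the start.

**Lemma D.2.** *In a balanced run with current label $a$, the oracle for block $i$ returns a corner $We_{i,w,c}$ with $x_{i,w,c}=0$. Either $w=a$ and $z_a\le\theta_a$, or $w=a+1$ and $z_a\ge\theta_a$.*

*Proof.* We show along the way, by induction, that labels greater than $a$ carry no mass and that $q_v>0$ for $v<a$. Note that $a\le mQ$, so label $a+1$ exists.

Since $J>Q$, each label has a zero coordinate in block $i$. By (11), the derivative of $f$ in a zero coordinate of label $w$ is $-1-\eta\sum_{v<w}q_v$, which is at most $-\frac34$. In a positive coordinate of the same label it is strictly larger. So the oracle returns a zero coordinate whose label maximizes $\sum_{v<w}q_v$. We have $q_v>0$ for $v<a$, $q_a=z_a^H-\theta_a^H$, and $q_v<0$ for $v>a$. This proves the claim about $w$.

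Now take a step of size $\gamma>0$, and let $v<w$. The quantity $z_v^H$ falls by at most $H\gamma\|x_{i,v}\|_2^H\le HW^{H-1}\gamma\|x_{i,v}\|_1$. The quantity $M_v$ rises by
$$\Delta:=\gamma\Big(W-\sum_{v'>v}\|x_{i,v'}\|_1\Big)\ge\gamma\|x_{i,v}\|_1 .$$
So $q_v$ rises by at least $HW^{H-1}\Delta\ge0$. If $v=a$ and $w=a+1$, then $q_a\ge0$ before the step and $\Delta=\gamma W>0$. This completes the induction. ∎

**Lemma D.3.** *Let $x\in\mathcal M$ and let $v$ be a label. Suppose that $R_w\le(1+\delta)r_w$ for all $w$, that $R_w\ge(1-\delta)r_w$ for $w<v$, and that $R_w=0$ for $w>v$. Then $\partial\Psi/\partial R_v\ge\delta$ at $x$.*

*Proof.* By monotonicity, $\operatorname{smax}_\mu(\alpha,\beta-\mu)\le\max\{\alpha,\beta\}$. Induction then gives $\Phi_w\le(1+\delta)^2\sum_{l\le j}\rho_l$ for $w$ at level $j$. Summing the geometric series and using $\delta\le\frac18$, we get for every $w$
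$$\Phi_{w^-}\le\frac{(1+\delta)^2}{1+10\delta}\,r_w\le(1-3\delta)r_w .$$

Consider a proper ancestor $w$ of $v$. If $v$ lies in its right subtree, then $w<v$. The second argument in (10) then exceeds the first by at least $(1-\delta)r_w-\delta r_w-(1-3\delta)r_w=\delta r_w$, so $\pi=1$. If $v$ lies in its left subtree, then $w$ and its right subtree carry no mass. The second argument is then $-\delta r_w$ and the first is nonnegative, so $\pi=0$.

Thus $\partial\Psi/\partial\Phi_v=1$, while $\partial\Phi_v/\partial R_v\ge\delta$. ∎

### D.4. Descent Steps Move Little Mass

Call $y:=\gamma W$ the *length* of a step, and let $F_i$ be the total length of the steps taken in block $i$.

**Lemma D.4.** *In a balanced run along which $f$ never increases, every iterate satisfies*
$$F_i<\varepsilon W\ \text{ for all }i,\qquad R_v<(1+\delta)r_v\ \text{ for all }v.\tag{12}$$

*Proof.* Suppose not. Traverse the steps continuously, and stop at the first point where one of these inequalities becomes an equality. By convexity, the shortened last step does not increase $f$ either. We obtain a run along which (12) holds with $\le$ everywhere. We show that it holds strictly at every iterate of this run, which is a contradiction. Note that $R_v=z_v^2/2$ throughout.

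We split a step from $x$ in block $i$, towards a corner $We$ with label $v$, into two parts. First we *shrink* to $x':=x-\gamma x_{[i]}$, and then we *add* $ye$. Put
$$\Delta R:=R_v(x'+ye)-R_v(x').$$
Let $\hat x$ be the sum of the vectors $ye$ added in earlier steps. The shrinking factors in block $i$ have product at least $1-F_i/W$. Hence, coordinatewise,
$$(1-\varepsilon)\hat x\le x'\le x\le\hat x,\qquad\text{where }(1-\varepsilon)^{-H}\le2.\tag{13}$$

**Adding raises $\Psi$.** By Lemma D.2, labels greater than $v$ carry no mass. Each label $w<v$ had $R_w\ge r_w$ when the run left it, and has only been shrunk since. So $R_w\ge(1-\varepsilon)^2r_w\ge(1-\delta)r_w$. Lemma D.3 therefore applies on the whole segment from $x'$ to $x'+ye$, and
$$\Psi(x'+ye)-\Psi(x')\ge\delta\,\Delta R.\tag{14}$$

We now prove, by induction over the steps, that
$$\Delta R\le2Hy.\tag{15}$$

**Shrinking hardly lowers $\Psi$.** For any label $w$, we have
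$$\frac{\partial R_w}{\partial x_{i,w,c}}=x_{i,w,c}\Big(\frac{\|x_{i,w}\|_2}{z_w}\Big)^{H-2},\qquad\sigma_{i,w}(x):=\langle\nabla R_w(x),x_{[i]}\rangle=\frac{\|x_{i,w}\|_2^H}{z_w^{H-2}},$$
with the value zero if $z_w=0$. These formulas also apply at $\hat x$, because (13) gives
$$z_w(\hat x)^2\le\frac{2(1+\delta)r_w}{(1-\varepsilon)^2}\le4r_w.\tag{16}$$

The quantity $\sigma_{i,w}(\hat x)$ can increase only in a step of block $i$ with label $w$. Along the coordinate $e$ added in such a step, for $0\le t\le y$,
$$\partial_e\sigma_{i,w}(\hat x+te)\le H\,\partial_eR_w(\hat x+te)\le2H\,\partial_eR_w(x'+te).$$
The first inequality drops the negative term that comes from the denominator. The second uses (13), and the fact that the added coordinate equals $t$ at both points. Integrating, such a step raises $\sigma_{i,w}(\hat x)$ by at most $2H\Delta R$. For the earlier steps, this is at most $4H^2y$ by (15).

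Before the present step we thus have $\sum_w\sigma_{i,w}(\hat x)\le4H^2F_i$. By (13), $\sigma_{i,w}(x)\le2\sigma_{i,w}(\hat x)$. Since $\partial\Psi/\partial R_w\le2$,
$$\langle\nabla\Psi(x),x_{[i]}\rangle\le16H^2F_i\le W/2 .$$
By convexity, $\Psi(x')\ge\Psi(x)-y/2$.

**Using descent.** The step lowers the linear term of $f$ by at most $y$. It moves $x$ by at most $2y$ in the $\ell_1$-norm, so it lowers $\eta P$ by at most $y/2$. Together with (14), the change of $f$ is at least $\delta\Delta R-2y$. This change is nonpositive, which proves (15).

**The inequalities are strict.** By Lemma D.2, $R_v\le r_v$ before the step. After it, $y\le z_v\le2\sqrt{r_v}$. So (15) gives
$$R_v\le r_v+4H\sqrt{r_v}<(1+\delta)r_v,$$
because $\sqrt{r_v}\ge5H^2$. The other $R_w$ do not increase in this step.

Finally, at any iterate the vector $\hat x_{(i)}$ has at most $Q$ nonzero coordinates. By (16) and (9),
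$$F_i=\|\hat x_{(i)}\|_1\le\sqrt Q\,\|\hat x_{(i)}\|_2\le2\sqrt{Q\Sigma}<\varepsilon W .\qquad∎$$

*Proof of Theorem 5.* By Lemma D.4, every point $x$ in the convex hull of the iterates has total mass at most $\varepsilon mW$. Since $\Psi\ge0$, we get $f(x)\ge-\varepsilon mW-1$.

For comparison, let every block put mass $W/J$ on each coordinate of label $1$. At this point $z_1\le m^{1/H}W/\sqrt J\le2$, so $\Psi\le4$ and $f\le-mW+5$. Hence
$$h(x)\ge(1-\varepsilon)mW-6\ge mW/2 .$$
Also, $h_0\le mW+1\le C$, with $C$ as in Lemma D.1. After dividing $f$ by $C$ and using (9), the error is at least
$$\frac m{6402\,H^2W}=\Omega\Big(\frac{\sqrt m}{Q\,H^{13/2}}\Big).$$
Since $Q\le3K/n$ and $H=O(\log K)$, the theorem follows. ∎
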